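# Synthesis of Gaussian Trees from Layers of Sign Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Moharrer, Wei, Amariucai and Deng synthesizes a latent Gaussian tree from an exponentially large codebook, Bernoulli sign inputs and additive Gaussian noise. We determine how far the signs can replace the codebook. The output noise is kept fixed, and independent uniform signs act through $L$ linear layers that may mix time slots and reuse signs. The noiseless output is thus a polynomial of degree at most $L$ in the signs. Accuracy is measured by total variation on the observed vector. Let $C$ be the mutual information between the latent and observed variables.

With one layer, the codebook rate must stay positive, and its least value is asymptotic to an explicit multiple of $R_B^{-3}$ as the sign rate $R_B$ grows. With three layers, no codebook is needed and $3C$ signs per sample suffice. Without a codebook rate, no fixed number of layers attains $C$. We find the excess rate as $L\to\infty$, including its leading constant. In the worst case over all trees, the relative excess is asymptotic to $\frac{\sqrt\pi}{2(\ln 2)^{3/2}}\,2^{-L}/\sqrt L$.

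## I. Introduction

Suppose that $N$ independent samples of a Gaussian vector are to be produced by sending a few common random bits through a channel with additive Gaussian noise. When arbitrary codebooks are allowed, the required rate is a mutual information [3], [4], [5]. A random codebook attaining it has exponentially many entries.

Moharrer et al. [1], [2] study this problem for latent Gaussian trees, with two aims: few random bits and few model parameters. They observe that the signs of the latent variables cannot be identified from the outputs. Bernoulli sign inputs can therefore supply part of the randomness. Their region still keeps the codebook rate above a positive threshold, and a converse is left open.

Signs are an attractive source because they need no storage. We therefore ask how much of the codebook they can replace, and at what cost in bits. We enlarge the signal model of [1] by allowing each sign-controlled layer to act on a whole block. The answer then depends on the number of layers.

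*Example 1.* Let three outputs share one hidden parent, each with squared correlation $1/2$. An unrestricted codebook needs one bit per sample. Our results give the following.

- With one layer and $R_B$ signs per sample, the least codebook rate is asymptotic to $0.038\ldots/R_B^3$ as $R_B\to\infty$.
- With three layers, three signs per sample suffice and there is no codebook.
- With $L$ layers and no codebook, the least number of signs per sample is $1+(1.04\ldots+o(1))L^{-1/2}e^{-3L/2}$ as $L\to\infty$.

Polar lattices give efficient constructions for Gaussian common information [6], but do not bound the degree. Codes built from low-degree monomials go back to Sourlas [7]. The Gaussian polynomial ensemble that we use appears in Fyodorov [8] and Bereyhi et al. [9]. The replica analysis in [9] concludes that strictly nonlinear fields attain the Shannon limit through an all-or-nothing transition. Our converse shows that a positive correction remains at every fixed degree, and Theorem 3 finds its size for large degree.

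The chain-rule step in our converse follows the Gallager-type calculation of Kudekar and Urbanke [10, Sec. V] for sparse binary codes. Our achievability proof splits a likelihood ratio by overlap, as is done for spiked tensors [11]. A Gaussian comparison inequality [12] then recovers the constant in the converse. We know of no earlier matching bounds for synthesis at bounded degree.

## II. Problem Formulation

### A. The signal model

Fix one sign realization of a latent Gaussian tree whose $n$ observed variables are leaves. Then
$$\mathbf X=\mathbf{AY}+\mathbf Z,$$
where $\mathbf Y$ and $\mathbf Z$ are independent centered Gaussian vectors, and $\Sigma_z$ is diagonal and positive definite. We use only this representation. It also covers any nonsingular Gaussian vector, including a tree with internal observables, once a positive diagonal $\Sigma_z\preceq\Sigma_x$ is chosen. We call the pair $(\Sigma_x,\Sigma_z)$ a *model*.

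Let $s_1,\dots,s_n\ge0$ be the eigenvalues of $\Sigma_z^{-1/2}\Sigma_x\Sigma_z^{-1/2}-\mathbf I$, assumed not all zero. Put $\theta_j=s_j/(1+s_j)$ and
$$C=I(\mathbf X;\mathbf Y)=\tfrac12\sum_j\log(1+s_j),\qquad \tau=\sum_js_j,\qquad \vartheta=\sum_j\theta_j .$$
Here $\log$ is base two and rates are in bits. The quantity $C$ is the sum-rate bound of [1] at the output layer, and $\tau\ge2C\ln2$. If leaf $i$ has correlation $\rho_i$ with its parent, then $\tau=\sum_i\rho_i^2/(1-\rho_i^2)$.

### B. Synthesis with layered sign inputs

An *$L$-layer scheme* of block length $N$ consists of $K$ maps $f_u:\{\pm1\}^m\to\mathbb R^{nN}$ whose coordinates are polynomials of degree at most $L$. It outputs
$$\hat X=f_U(B)+Z,$$
where the index $U$ and the sign vector $B$ are uniform, $Z$ consists of $N$ independent copies of $\mathbf Z$, and all three are independent. The case $K=1$ has no codebook.

To see why degree counts layers, feed a constant vector through $L$ linear layers in which each weight is a constant or a constant times one $B_i$. The output has degree at most $L$. Conversely, $L$ such layers generate all monomials of degree at most $L$. A fixed linear read-out then gives any map of that degree, using $O(Nm^L)$ weights. The number $L$ is unrelated to the depth of the Gaussian tree.

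With uncoded uniform signs and $k$ latent parents, the output stage of [1] is such a scheme with $L\le k$. In particular, $L=1$ for a star. Arbitrary tables of sign codewords need not have bounded degree, and our converses do not cover them.

Let $\hat p$ be the density of $\hat X$, and let $\gamma$ be the density of $N$ independent copies of $\mathbf X$. A pair $(R_Y,R_B)$ is *achievable with $L$ layers* if some sequence of schemes satisfies
$$\limsup\tfrac1N\log K\le R_Y,\qquad \limsup\tfrac mN\le R_B,\qquad \|\hat p-\gamma\|_{TV}\to0 .$$
Write $R_B^*(L,R_Y)$ for the infimum of the achievable sign rates.

Our bounds involve the equivocation of one uniform sign at signal-to-noise ratio $r$:
$$\eta(r)=E\log\big(1+e^{2\sqrt rG-2r}\big),\qquad G\sim N(0,1).$$
Writing out the Gaussian density gives
$$\eta(r)=\frac{e^{-r/2}}{\sqrt{8\pi r}}\int e^{v/2-v^2/(8r)}\log(1+e^{-v})\,dv\ \sim\ \frac1{\ln2}\sqrt{\frac{\pi}{2r}}\,e^{-r/2}\quad(r\to\infty).\tag{1}$$
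The last step uses dominated convergence and $\int e^{v/2}\ln(1+e^{-v})\,dv=2\pi$.

## III. Main Results

### A. A converse for every number of layers

In a low-degree map, flipping one sign moves the output only a bounded distance on average. The noise hides some of these flips, and the corresponding randomness is wasted. Theorem 1, proved in Appendix A, quantifies this loss.

**Theorem 1.** *If $(R_Y,R_B)$ is achievable with $L\geq1$ layers, then*
$$R_Y+R_B\ \ge\ C+R_B\,\eta(L\tau/R_B),$$
*where the last term is zero if $R_B=0$. Hence, if $\delta=C-R_Y>0$, then $R_B^*(L,R_Y)\ge\delta+\delta\,\eta(L\tau/\delta)$.*

### B. The case with two or three layers

A few layers already remove the exponential codebook. The proof is in Appendix B.

**Theorem 2.** *For every model, vanishing total variation is possible in each of the following cases:*

1. *$L=3$, $K=1$ and $m=\lceil3NC\rceil$;*
2. *$L=2$, $m=\lceil3NC\rceil$ and $K\to\infty$ arbitrarily slowly;*
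3. *$L=2$, $K=1$ and $m/N\to\infty$ arbitrarily slowly.*

The first case uses $O(N^4)$ parameters.

### C. The case with many layers

Our main result is that the loss in Theorem 1 is asymptotically the only loss. Theorem 3 and its corollary are proved in Appendix C.

**Theorem 3.** *For every $\kappa\ge1$ and $\epsilon>0$ there is $L_0(\kappa,\epsilon)$ with the following property. Suppose that $L\ge L_0$, $\max_js_j\le\kappa$, $R_Y\geq0$ and $\delta=C-R_Y\ge C/\kappa$. Then*
$$\delta\,\eta(L\tau/\delta)\ \le\ R_B^*(L,R_Y)-\delta\ \le\ (1+\epsilon)\,\delta\,\eta(L\tau/\delta).$$
*When $R_Y=0$, the upper bound is attained with $K=1$.*

Every fixed model and every fixed $R_Y<C$ satisfy the hypotheses for some $\kappa$. In particular, (1) gives
$$R_B^*(L,0)=C+(1+o(1))\frac{C}{\ln2}\sqrt{\frac{\pi C}{2L\tau}}\;e^{-L\tau/(2C)}\qquad(L\to\infty).$$

Since $L_0$ does not depend on the size of the tree, we can also find the worst case.

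**Corollary 1.** *As $L\to\infty$,*
$$\sup\frac{R_B^*(L,0)-C}{C}\ \sim\ \frac{\sqrt\pi}{2(\ln2)^{3/2}}\;\frac{2^{-L}}{\sqrt L},$$
*where the supremum is over all models. The same holds if it is restricted to three-leaf stars.*

## IV. Optimal Codebook Rate with a Single Layer

For $L=1$ there is a further obstruction, because the fourth cumulants of the signs cannot cancel. Let $R_Y^*(R_B)$ be the infimum of the codebook rates achievable with one layer and sign rate $R_B$. The following is proved in Appendix D.

**Theorem 4.** *For every fixed model, as $R_B\to\infty$,*
$$R_Y^*(R_B)=(1+o(1))\,\frac{\vartheta^4}{12\ln2\;R_B^3}.$$

Since $R_Y^*$ is nonincreasing, it is positive at every finite sign rate. Two layers are therefore necessary and sufficient to reach $R_Y=0$ with finite $R_B$.

## V. Conclusion

With three or more layers, sign inputs can replace the codebook completely. In the worst case, each further layer asymptotically halves the excess rate, and no scheme in this class does better. Our constructions are random rather than explicit. We have not determined $R_B^*(L,0)$ exactly for any fixed $L\ge2$. We also do not know whether two layers suffice with $K=1$ and $m=O(N)$.

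## Appendix A. Proof of Theorem 1

Put $d=nN$. A linear change of coordinates preserves degree and total variation. In Appendices A–C we therefore take $Z\sim N(0,\mathbf I_d)$ and $\gamma=\prod_{a=1}^dN(0,1+s_a)$, where each $s_j$ occurs $N$ times. Divergences and differential entropies are in nats.

**Lemma 1.** *A sequence of $L$-layer schemes with vanishing total variation can be modified, keeping $K$, $m$ and vanishing total variation, so that*
$$E|f_U(B)|^2=N\tau+o(N),\qquad D(\hat p\|\gamma)=o(N),\qquad h(\hat X)=h(\gamma)+o(N).$$

*Proof.* A polynomial $g$ of degree at most $L$ in independent signs and Gaussians satisfies $\|g\|_4^2\le3^L\|g\|_2^2$ [13]. Put $e_u=E[|\hat X|^2\mid U=u]$. Minkowski's inequality gives $E[|\hat X|^4\mid U=u]\le9^Le_u^2$. By the Paley–Zygmund inequality,
$$P(|\hat X|^2\ge e_u/2\mid U=u)\ge9^{-L}/4 .$$
Now $|x|^2/N\to n+\tau$ in probability under $\gamma$, and hence under $\hat p$. The indices with $e_u>4(n+\tau)N$ therefore have total probability $o(1)$. Replace their maps by zero.

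After this change, $|\hat X|^2/N$ is bounded in $L^2$. The laws of large numbers for $|\hat X|^2/N$ and $N^{-1}\ln\gamma(\hat X)$ thus hold in mean. The first of these gives the energy claim.

Next, $\ln(\hat p/\gamma)(x)\le NC\ln2+|x|^2/2$, and $P\big((\hat p/\gamma)(\hat X)>2\big)\le2\|\hat p-\gamma\|_{TV}$. Cauchy–Schwarz gives $D(\hat p\|\gamma)=o(N)$. Finally, $h(\hat X)=-E\ln\gamma(\hat X)-D(\hat p\|\gamma)$. ∎

By Lemma 1, $I(U,B;\hat X)=NC+o(N)$ bits. Let $\partial_if_u(b)$ be half the difference between the values of $f_u$ at $b_i=1$ and $b_i=-1$. Given $U$ and the other signs $B_{-i}$, the sign $B_i$ is observed at signal-to-noise ratio $|\partial_if_U(B)|^2$.

The function $c=1-\eta$ is increasing and concave, since its derivative is proportional to the minimum mean-square error [14]. Independence of the signs and Jensen's inequality give
$$I(B;\hat X\mid U)\le\sum_iI(B_i;\hat X\mid U,B_{-i})\le m\,c\Big(\frac1m\sum_iE|\partial_if_U(B)|^2\Big).$$
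Writing $f_u=\sum_{|S|\le L}\hat f_u(S)\prod_{i\in S}b_i$, we have
$$\sum_iE|\partial_if_u|^2=\sum_S|S|\,|\hat f_u(S)|^2\le L\,E|f_u|^2 .$$
Hence $NC-o(N)\le\log K+m\,c\big((LN\tau+o(N))/m\big)$. The function $R\mapsto R\,c(a/R)$ is continuous and nondecreasing, so letting $N\to\infty$ proves the first claim.

That claim implies $R_B\ge\delta$. Since $R\,\eta(L\tau/R)$ increases with $R$, the second claim follows. ∎

## Appendix B. Proof of Theorem 2

Draw independent standard Gaussian coefficients and set
$$f_{u,a}(b)=\sqrt{s_a}\,m^{-L/2}\sum_{i_1,\dots,i_L}g_{u,a,i_1\dots i_L}\,b_{i_1}\cdots b_{i_L}.\tag{2}$$
These are independent Gaussian fields with covariance $s_a(b\cdot b'/m)^L$. From now on, expectations include the coefficients. A bound on the expected total variation yields a deterministic scheme.

By symmetry, condition on $(U,B)=(1,b^*)$. Put $q=q(b)=b\cdot b^*/m$ and $t=q^L$. With $\varphi$ the density of $Z$, define
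$$\ell(u,b)=\frac{\varphi(\hat X-f_u(b))}{\gamma(\hat X)},\qquad \Lambda=\frac{\hat p(\hat X)}{\gamma(\hat X)}=\frac1{K2^m}\sum_{u,b}\ell(u,b).$$

For $u\ne1$, independence gives $E\ell(u,b)=1$. For $u=1$, coordinate $a$ contributes the factor $\int p_a(x,x)/\gamma_a(x)\,dx$. Here $p_a$ is the centered bivariate normal density with variances $1+s_a$ and correlation $\theta_at$. This integral equals $(1-\theta_at)^{-1}$. By convexity of $t\mapsto-\ln(1-\theta t)$,
$$E\ell(1,b)=\prod_j(1-\theta_jt)^{-N}\le\exp(2NC\,t_+\ln2).\tag{3}$$

For uniform $b$, the variable $\sqrt m\,q$ is $1$-sub-Gaussian, so
$$Ee^{\lambda mq^2}\le(1-2\lambda)^{-1/2}\qquad(0\le\lambda<1/2).\tag{4}$$
Also $E\Lambda=1+E\chi^2(\hat p\|\gamma)$. For $L=2$ and $m\ge3NC$, (3) and (4) give
$$E\chi^2(\hat p\|\gamma)\le\frac1K\Big[\big(1-4NC\ln2/m\big)^{-1/2}-1\Big],$$
because $4\ln2<3$. This proves cases 2 and 3.

For $L=3$, the right side of (3) tends to $1$ in probability, since $q=O_P(N^{-1/2})$. It is at most $e^{(2/3)(\ln2)mq^2}$, which is uniformly integrable by (4). Hence $E\chi^2\to0$, proving case 1. ∎

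## Appendix C. Proofs of Theorem 3 and Corollary 1

The lower bound is Theorem 1. For the upper bound we use the ensemble (2) and the notation of Appendix B.

**Lemma 2.** *Suppose $\Lambda=\Lambda_0+\Lambda_1$ with nonnegative terms, $\limsup E\Lambda_0\le1$, and $\Lambda_1\to0$ in probability. Then $E\|\hat p-\gamma\|_{TV}\to0$.*

*Proof.* Since $E\Lambda^{-1}=1$, for every $\beta>0$ we have
$$E\big[(\Lambda+\Lambda^{-1}-2)\mathbf 1\{\Lambda_1\le\beta\}\big]\le E\Lambda_0+\beta+1-2P(\Lambda_1\le\beta)\le\beta+o(1).$$
Thus $\Lambda\to1$ in probability. The expected total variation equals $E(1-\Lambda^{-1})_+$. ∎

**Parameters.** Put
$$r_0=L\tau/\delta,\qquad R=\delta\big(1+(1+\epsilon)\eta(r_0)\big),\qquad r=L\tau/R,$$
and take $K=\lceil2^{NR_Y}\rceil$ and $m=\lceil NR\rceil$. The hypotheses give $L\le r_0\le2\kappa^2L$. By (1), as $L\to\infty$,
$$R/\delta\to1,\qquad r_0-r\to0,\qquad \eta(r)/\eta(r_0)\to1 .$$
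These limits, and every requirement below that $L$ be large, depend only on $\kappa$ and $\epsilon$. We fix such an $L$, with $R\le2\delta\le2C$, and then let $N\to\infty$.

Let $k(b)$ be the Hamming distance from $b$ to $b^*$, and put $y=k(b)/m$, so that $q=1-2y$. Call $b$ *near* if $y\le L^{-3}$, and *intermediate* if $L^{-3}<y\le0.01$. For even $L$ we have $f_1(-b)=f_1(b)$, so the negatives of these points contribute equally. Call all remaining points *far*.

Let $\Lambda_0$ contain the terms with $u\ne1$ and the far terms with $u=1$. Let $\Lambda_1$ contain the rest.

**Far points.** Here $t_+\le0.98^{L-2}q^2$. Since $NC\le\kappa m$, the bound in (3) is at most $e^{mq^2/4}$ for large $L$. As in Appendix B, it is uniformly integrable and tends to $1$ in probability. Hence $\limsup E\Lambda_0\le1$.

**Intermediate points.** Put $\ell_*=\ell(1,b^*)$ and $\Delta_b=f_1(b)-f_1(b^*)$. Then
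$$\ell(1,b)/\ell_*=\exp\big(Z\cdot\Delta_b-|\Delta_b|^2/2\big),$$
and $\Delta_b$ has independent coordinates of variance $2s_a(1-t)$. Averaging first over $Z$, and then using concavity of the logarithm, gives
$$E\sqrt{\ell(1,b)/\ell_*}=Ee^{-|\Delta_b|^2/8}=\prod_j\Big(1+\frac{s_j(1-t)}2\Big)^{-N/2}\le2^{-NC(1-t)/2}.$$

We have $1-t\ge1-e^{-2Ly}\ge\min(Ly,1/2)$. There are at most $e^{mH(y)}$ points at relative distance $y$, where $H$ is the binary entropy in nats. For large $L$ and all intermediate $y$,
$$2H(y)\le\tfrac{\ln2}3\min(Ly,1/2).$$
This follows from $H(y)\le y(1+3\ln L)$ and $H(0.01)<0.057$.

Since $m\le2NC+1$, the sum of $E\sqrt{\ell(1,b)/\ell_*}$ over intermediate points is $O(m)\,2^{-NC/(6L^2)}$. The square root is subadditive. So, with probability tending to one, the sum of $\ell(1,b)/\ell_*$ over these points is at most $1$.

**Near points.** Here $1-t\ge2Ly(1-Ly)$, so
$$E|\Delta_b|^2=2N\tau(1-t)\ge4k(b)\,\frac{LN\tau}m\,(1-L^{-2}).$$
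For $w_a\ge0$ with $\sum w_a=1$ and independent standard Gaussians $G_a$, the lower-tail bound of [15] is
$$P\Big(\sum w_aG_a^2<1-\beta\Big)\le\exp\Big(-\frac{\beta^2}{4\sum w_a^2}\Big).$$
Take $w_a=s_a/(N\tau)$ and $\beta=L^{-5/4}$. The bound is then at most $\exp(-NCL^{-5/2}/(4\kappa))$. There are at most $e^{mH(L^{-3})}$ near points, and $2H(L^{-3})<L^{-5/2}/(4\kappa)$ for large $L$. Hence, with probability tending to one,
$$|\Delta_b|^2\ge4r'k(b)\quad\text{for all near }b,\qquad r'=(1-2L^{-5/4})r .$$
On this event, the sum of $\ell(1,b)/\ell_*$ over near points is at most
$$S=\sum_{b\in\{\pm1\}^m}e^{V_b-2r'k(b)},\qquad V_b=Z\cdot\Delta_b .$$

Condition on $Z$. Put $T=\sum_as_aZ_a^2$ and $\rho=LT/m$, so that $\rho\to r$ in probability. The process $V$ is centered Gaussian. If $b$ and $b'$ are at Hamming distance $k$, then
$$E[(V_b-V_{b'})^2\mid Z]=2T\big(1-(1-2k/m)^L\big)\le4\rho k .$$
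The process $V'_b=2\sqrt\rho\sum_{i:\,b_i\ne b_i^*}G_i$, with fresh Gaussians $G_i$, has increment variance exactly $4\rho k$.

We now use the soft-maximum form of the Sudakov–Fernique inequality [12]. It says that $E\ln\sum_be^{V_b+c_b}$, for constants $c_b$, does not decrease when all increment variances increase. Indeed, along $\sqrt{1-\lambda}\,V+\sqrt\lambda\,V'$ its derivative is
$$\tfrac14\sum_{b,b'}E[\pi_b\pi_{b'}]\big(E(V'_b-V'_{b'})^2-E(V_b-V_{b'})^2\big),$$
where $\pi$ denotes the normalized weights. For $V'$ the sum over $b$ factorizes, so
$$E[\log S\mid Z]\le m\,E\log\big(1+e^{2\sqrt\rho\,G-2r'}\big)\le m\,e^{2(\rho-r')_+}\eta(\rho).$$
The last step uses $\log(1+av)\le a\log(1+v)$ for $a\ge1$.

As a function of the coefficients, $\ln S$ is $2\sqrt T$-Lipschitz. By the Gaussian Poincaré inequality, its conditional variance is at most $4T=O_P(N)$. Therefore
$$\log S\le NR\,e^{2(r-r')}\eta(r)+o_P(N).$$

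**Combining the ranges.** The law of large numbers gives $\log\ell_*=NC+o_P(N)$. With probability tending to one, $\Lambda_1\le2\ell_*(S+1)/(K2^m)$, and $S\ge1$. Thus
$$\tfrac1N\log\Lambda_1\le-(1+\epsilon)\,\delta\,\eta(r_0)+R\,e^{2(r-r')}\eta(r)+o_P(1).$$
Since $r-r'=O(L^{-1/4})$, the ratio of the second term to $\delta\eta(r_0)$ tends to $1$ as $L\to\infty$. The deterministic part of the bound is therefore negative for large $L$. Hence $\Lambda_1\to0$ in probability, and Lemma 2 proves Theorem 3. ∎

**Proof of Corollary 1.** For a three-leaf star with correlations tending to zero, $\tau/C\to2\ln2$. By Theorem 1, the supremum is at least $\eta(2L\ln2)$.

For the upper bound, treat each eigenvalue $s>0$ separately. Write $1+s=\prod_{i=1}^k(1+\sigma_i)$ with $0<\sigma_i\le1$, and put $v_i=\prod_{l\le i}(1+\sigma_l)$, with $v_0=1$. Apply Theorem 3 with $\kappa=1$ and $R_Y=0$ to the scalar model with eigenvalue $\sigma_i$. Since $\tau/C\ge2\ln2$, it gives maps $f^{(i)}$ with sign rate at most
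$$\tfrac12\log(1+\sigma_i)\,\big(1+(1+\epsilon)\eta(2L\ln2)\big).$$
Using disjoint sets of signs, output $Z+\sum_i\sqrt{v_{i-1}}\,f^{(i)}(B^{(i)})$. By induction and the triangle inequality, the sum through term $i$ approaches $N(0,v_i\mathbf I)$ in total variation. The degree is still at most $L$, and the rates add.

Thus $R_B^*(L,0)\le C\big(1+(1+\epsilon)\eta(2L\ln2)\big)$ for every model once $L\ge L_0(1,\epsilon)$. Now apply (1). ∎

## Appendix D. Proof of Theorem 4

Rescale so that $\gamma=N(0,\mathbf I_d)$ and $Z\sim N(0,\mathbf I-\Theta)$. Here $\Theta$ is diagonal, with each $\theta_j$ repeated $N$ times. Mutual information is in nats in this appendix. Both directions use the following lemma, based on an integration by parts as in [16].

**Lemma 3.** *Let $F$ be a smooth function of a standard Gaussian vector. Suppose that $\|\nabla^2F\|_{op}\le\beta<1$ everywhere, and that $F$ is orthogonal to all polynomials of degree at most three. Then*
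$$\ln Ee^F\le\frac{1+\beta}{8(1-\beta)^2}\,E|\nabla F|^2 .$$

*Proof.* Put $v^2=E|\nabla F|^2$ and $\tilde F=\int_0^\infty T_sF\,ds$, where $T_s$ is the Ornstein–Uhlenbeck semigroup. Then $\|\nabla^2\tilde F\|_{op}\le\beta/2$. The Hermite expansion gives $E|\nabla\tilde F|^2\le v^2/16$.

For $\lambda\in[0,1]$, let $Q$ be the Gaussian law tilted by $e^{\lambda F}$. Let $W$ be its quadratic Wasserstein distance from the Gaussian law. Talagrand's inequality and the logarithmic Sobolev inequality [17] give $W\le\lambda\|\nabla F\|_{L^2(Q)}$. An optimal coupling gives $\|\nabla F\|_{L^2(Q)}\le v+\beta W$. Both $W$ and this norm are therefore at most $v/(1-\beta)$. The same coupling gives
$$\|\nabla\tilde F\|_{L^2(Q)}\le\frac v4+\frac{\beta W}2\le\frac{(1+\beta)v}{4(1-\beta)} .$$
Integration by parts yields $\frac{d}{d\lambda}\ln Ee^{\lambda F}=E_QF=\lambda E_Q[\nabla F\cdot\nabla\tilde F]$. Apply Cauchy–Schwarz and integrate over $\lambda$. ∎

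### 1) Converse

Let $p$ be the law of $\sum_{i=1}^mB_ia_i+Z$, and put $\mu=\vartheta N/m$. We claim that
$$\mathcal D:=D(p\|\gamma)\ge(1-o(1))\,m\mu^4/12\qquad(\mu\to0),\tag{5}$$
uniformly in $N$ and the vectors $a_i$.

This claim suffices. Multiplying the constant term of an affine map by a fresh sign replaces its output law by the average of that law and its reflection. This does not increase the divergence from $\gamma$. Padding with zero vectors, we can apply (5) to every conditional law $p_u$, with $m=\lceil NR'\rceil$ for any $R'>R_B$. Lemma 1 then gives
$$\ln K\ge I(U;\hat X)=E\,D(p_U\|\gamma)-o(N),$$
which is the required lower bound.

*Removing large covariance errors.* To prove (5), assume $\mathcal D\le m\mu^4/12$. Write the covariance of $p$ as $\mathbf I+M$, where $M=\sum a_ia_i^T-\Theta$ has eigenvalues $e_k>-1$. The Gaussian maximizes entropy, so
$$\mathcal D\ge\tfrac12\sum_k\big(e_k-\ln(1+e_k)\big)\ge\tfrac18\sum_k\min(e_k^2,|e_k|).$$
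Let $\Pi$ project onto the eigenvectors with $e_k\le1$. Write $\Pi a_i=\sqrt{\alpha_i}\,u_i$ with unit vectors $u_i$ in the range of $\Pi$, and put $\rho_{ij}=u_i\cdot u_j$. Then $\sum\alpha_iu_iu_i^T\preceq2\mathbf I$ and $\|\Pi M\|_F^2\le8\mathcal D$. Moreover,
$$\sum_i\alpha_i=\operatorname{tr}\Pi\Theta+\operatorname{tr}\Pi M\ge\vartheta N-8\mathcal D-\sqrt{8\mathcal Dd}\ge(1-o(1))\,m\mu .\tag{6}$$

*The test function.* Put $t=\mu^{1/4}$ and $w_i=\alpha_i\min(\alpha_i,\mu)/12$, and define
$$F(x)=\sum_iw_i\,\phi(u_i\cdot x),\qquad \phi(y)=\frac{24}{t^4}\Big[1-\frac{t^2}2(y^2-1)-e^{t^2/2}\cos ty\Big].$$
In Hermite polynomials, $\phi=-24\sum_{k\ge2}(-1)^kt^{2k-4}H_{2k}/(2k)!$. Hence
$$E_\gamma|\nabla F|^2\le(96+o(1))\sum_{i,j}w_iw_j\rho_{ij}^4 .$$
Also $|\phi''|\le72/t^2$ and $\sum w_iu_iu_i^T\preceq(\mu/6)\mathbf I$, so $\|\nabla^2F\|_{op}\le12\sqrt\mu$. Lemma 3 gives
$$\ln E_\gamma e^F\le(12+o(1))\sum_{i,j}w_iw_j\rho_{ij}^4 .\tag{7}$$

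*Its mean under $p$.* Put $\varepsilon_i=u_i^TMu_i\in(-1,1]$ and $b_i=\sum_j\alpha_j^2\rho_{ij}^4\le4$. For small $\mu$, every $|t\,u_i\cdot a_j|$ is below $\pi/2$. In that range, $\ln\cos z\le-z^2/2-z^4/12$. Therefore
$$e^{t^2/2}E_p\cos(t\,u_i\cdot x)\le e^{-v}\le1-v+v^2,\qquad v=t^2\varepsilon_i/2+t^4b_i/12 .$$
It follows that $E_p\phi(u_i\cdot x)\ge(2-2\mu)b_i-12\varepsilon_i^2$. Furthermore,
$$\sum_iw_i\varepsilon_i^2\le\sum_iw_i\,u_i^TM^2u_i\le\tfrac\mu6\|\Pi M\|_F^2\le\tfrac43\mu\mathcal D .$$

Now use $\mathcal D\ge E_pF-\ln E_\gamma e^F$ together with (7). Since $12w_j\le\alpha_j^2$, we obtain
$$(1+16\mu)\,\mathcal D\ge(1-o(1))\sum_{i,j}w_i\rho_{ij}^4\,(2\alpha_j^2-12w_j),$$
and all terms are nonnegative. Keep only the diagonal terms. As a function of $\alpha_i$, each equals $\alpha_i^4/12$ for $\alpha_i\le\mu$, and $\mu\alpha_i^2(2\alpha_i-\mu)/12$ otherwise. This function is convex, so it lies above its tangent $\mu^4/12+\mu^3(\alpha_i-\mu)/3$. Summing and using (6) proves (5).

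### 2) Achievability

The next lemma computes $\chi^2$ from a Hermite expansion, as is done in [18] for fixed dimension.

**Lemma 4.** *Fix $\theta_*<1$. Let $A$ be a $d\times m$ matrix with columns $a_i$, such that $AA^T\preceq\theta_*\mathbf I$ and $\alpha_i=|a_i|^2\le N^{-1/4}$. Suppose $\lambda^2=\sum_{i,j}(a_i\cdot a_j)^4$ satisfies $N^{-1}\le\lambda^2\to0$ as $N\to\infty$. Then the law $p$ of $AB+N(0,\mathbf I-AA^T)$ satisfies $D(p\|\gamma)\le(1+o(1))\lambda^2/12$.*

*Proof.* Let $\zeta$ be a standard complex Gaussian vector, so that $E|\zeta_a|^2=1$, and put $z_i=a_i\cdot\zeta$. The generating function of the Hermite moments of $p$ is
$$E_pe^{\zeta\cdot x-\zeta\cdot\zeta/2}=\prod_ie^{-z_i^2/2}\cosh z_i .$$
Orthogonality of complex monomials and Parseval's identity give
$$1+\chi^2(p\|\gamma)=E\exp\sum_ig(z_i),\qquad g(z)=2\ln|\cosh z|-\operatorname{Re}z^2\le|z|^2 .$$
The degree-four term of the generating function is $-\sum z_i^4/12$. So the degree-four Hermite component $P_4$ of $p/\gamma$ has $\|P_4\|_2^2=\lambda^2/6$.

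Put $\rho=N^{-1/16}$. Let $g_1$ be $g$ times a smooth radial cutoff with values in $[0,1]$, equal to $1$ on $|z|\le\rho$ and $0$ on $|z|\ge2\rho$. Then $\sum g(z_i)\le F_1+F_2$, where
$$F_1=\sum_ig_1(z_i),\qquad F_2=\sum_i|z_i|^2\mathbf 1\{|z_i|>\rho\}.$$

Near zero, $g(z)=-\operatorname{Re}z^4/6+\cdots$ is harmonic. Thus $g_1$ has only angular frequencies of absolute value at least four, and is orthogonal to cubic polynomials. Also,
$$\|\nabla^2g_1\|=O(\rho^2),\qquad |\nabla g_1(z)|\le\tfrac23|z|^3\big(1+O(|z|^2/\rho^2)\big).$$
In the real coordinates $\sqrt2(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$, the gradient of $g_1(z_i)$ therefore has mean square at most $(\frac43+o(1))\alpha_i^4$.

Write $a_i=\sqrt{\alpha_i}\,u_i$, omitting zero columns. By Mehler's formula, Hermite components of degree $k\ge4$ in terms $i$ and $j$ have correlation at most $|u_i\cdot u_j|^k$. Hence $E|\nabla F_1|^2\le(\frac43+o(1))\lambda^2$. Since $\|\nabla^2F_1\|_{op}=O(\rho^2)$, Lemma 3 gives
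$$Ee^{F_1}\le1+(1+o(1))\lambda^2/6 .$$
It also shows that $e^{F_1}$ is bounded in every fixed $L^k$.

For $F_2$ we use the Gaussian Brascamp–Lieb inequality [19]: if $c_i>0$ and $\sum c_iu_iu_i^T\preceq\mathbf I$, then for nonnegative functions $h_i$,
$$E\prod_ih_i(u_i\cdot\zeta)^{c_i}\le\prod_i\big(Eh_i(u_i\cdot\zeta)\big)^{c_i}.$$
Take $c_i=\alpha_i/\theta_*$, so that $\sum c_i\le d$, and fix $\nu>1$ with $\nu\theta_*<1$. Since $|u_i\cdot\zeta|^2$ is a standard exponential variable,
$$\ln Ee^{\nu F_2}\le\frac d{1-\nu\theta_*}\,e^{-(1-\nu\theta_*)N^{1/8}} .$$
Now $(e^{F_2}-1)^\nu\le e^{\nu F_2}-1$, so Hölder's inequality gives $E[e^{F_1}(e^{F_2}-1)]=o(\lambda^2)$. We conclude that $\chi^2\le(1+o(1))\lambda^2/6$.

Thus $y=p/\gamma-1$ has the form $P_4+P'$ with $\|P'\|_2^2=o(\lambda^2)$. Writing $y_-=\max(-y,0)\le1$, we have
$$(1+y)\ln(1+y)-y\le\tfrac12y^2+\tfrac12y_-^3,\qquad y_-^3\le4|P_4|^3+4P'^2 .$$
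Hypercontractivity gives $E|P_4|^3=O(\lambda^3)$. Taking expectations under $\gamma$ proves the lemma. ∎

*The base block.* For large $R_B$, take $N=\lfloor R_B^{5/2}\rfloor$ and $m=\lfloor NR_B\rfloor\sim N^{7/5}$. Let $P$ consist of the first $d$ rows of a Haar orthogonal $m\times m$ matrix. Independently, let $m\xi^2$ be chi-square with $m$ degrees of freedom, with $\xi>0$. Put $J=(\xi,P)$ and
$$X=\xi\,\Theta^{1/2}PB+Z .$$
For each fixed $B$, the vector $\xi PB$ is standard Gaussian. Hence $X$ has exactly the law $\gamma$.

Given $J$, the law $p_J$ of $X$ has covariance $\Sigma_\xi=\mathbf I+(\xi^2-1)\Theta$. Therefore
$$I(J;X)=E\,D\big(p_J\|N(0,\Sigma_\xi)\big)-\tfrac12E\ln\det\Sigma_\xi .\tag{8}$$
The last term is $O(N/m)=O(N^{-2/5})$, because $E\xi^2=1$, $\operatorname{Var}\xi^2=2/m$ and $\max_j\theta_j<1$.

After whitening, $p_J$ has the form in Lemma 4 with $A=\Theta_\xi^{1/2}P$, where $\Theta_\xi=\xi^2\Theta\Sigma_\xi^{-1}$. For a fixed unit vector $v$ and given $\xi$, the quantity $|Av|^2$ is distributed as $\sum_{a\le d}(\Theta_\xi)_{aa}G_a^2\big/\sum_{a\le m}G_a^2$.

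Apply Bernstein's inequality to the numerator and denominator, taking for $v$ the coordinate vectors and their normalized pairwise sums and differences. With probability $1-O(N^{-10})$, we have $|\xi^2-1|\le N^{-1/4}$ and
$$\Big|a_i\cdot a_j-\frac{\operatorname{tr}\Theta_\xi}{m}\mathbf 1\{i=j\}\Big|\le\frac{N^{0.6}}m\quad\text{for all }i,j .$$
On this event Lemma 4 applies, with $\theta_*=(1+\max_j\theta_j)/2$ and
$$\lambda^2=(1+o(1))\,\vartheta^4N^4/m^3+O(N^{-2/5}).$$
The first term has order $N^{-1/5}$ and dominates. Off this event, the divergence in (8) is at most $h(N(0,\Sigma_\xi))-h(Z)\le\xi^2N\tau/2$. By Cauchy–Schwarz, this contributes $O(N^{-4})$. Hence
$$\frac{I(J;X)}N\le(1+o(1))\frac{\vartheta^4}{12R_B^3}.$$

Finally, fix $R_B$ and use many base blocks, with fresh signs in each. The soft covering lemma [4], [5] states that a random codebook of i.i.d. inputs, at any rate above the input–output mutual information, makes the expected total variation from the i.i.d. output law vanish. Apply it to the channel $J\mapsto X$. Each codeword specifies a linear map of the signs, so this is a one-layer scheme with sign rate at most $R_B$. Other block lengths are obtained by discarding surplus samples. Converting nats to bits completes the proof. ∎
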